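\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\rea{\mathbb{R}}
\def\com{\mathbb{C}}
\def\fie{\mathbb{K}}
\def\bft{\mathbf{t}}
\def\one{\mathbf{1}}
\def\calc{\mathcal{C}}
\def\cald{\mathcal{D}}
\def\cale{\mathcal{E}}
\def\calg{\mathcal{G}}
\def\calh{\mathcal{H}}
\def\cali{\mathcal{I}}
\def\calr{\mathcal{R}}
\def\cals{\mathcal{S}}
\def\calu{\mathcal{U}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{Distributed Observers for LTI Systems Without a Common Clock: Two Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

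\begin{document}
\maketitle

\begin{abstract}
Distributed state estimation of a linear time-invariant system is studied for agents whose clocks have unknown constant offsets and whose links have unknown delays. The system matrix is assumed nonsingular, and convergence is required for almost every initial state. For an arbitrary directed graph we determine which linear functions of the state an agent can reconstruct in finite time under small offsets. The answer is given by an overlap index, computed from ranks of observability matrices. In a strongly connected, jointly observable network, all agents can reconstruct the state if and only if the index is at least one. Necessity holds for all deterministic causal algorithms. Sufficiency is proved with a parameter estimation-based observer, whose tolerance to offsets depends on the initial state. If the index is at least two and the real eigenvalues are semisimple, the same observer tolerates every clock mismatch below half the shortest period of an undamped mode, and every mismatch if there is no such mode. The constant two cannot be lowered.
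\end{abstract}

\section{Introduction}
\label{sec1}

In distributed state estimation (DSE), each of $N$ agents measures an output $y_i=C_ix$ of a linear time-invariant (LTI) system $\dot x=Ax$ and exchanges data over a directed graph. The aim is to recover $x$ at one agent or at all of them, the latter property being called {\em omniscience}. When the agents share a clock, solvability is well understood: the outputs of the agents that can reach a given one must form a detectable pair with $A$ \cite{PARMAR,MITSUN,WANMOR}.

Ortega, Nu\~no and Bobtsov \cite{ONB} applied parameter estimation-based observers (PEBO) \cite{PEBO} to this problem. Their agents estimate parts of the constant vector $x(0)$ and pass them on. This gives finite convergence time (FCT) and, since a constant does not age in transit, robustness to communication delays. The argument does require that all agents evaluate $e^{At}$ at the {\em same} $t$. The later fixed-time design of \cite{GEetal} assumes synchronized clocks and time stamps explicitly. Under unknown delays the network cannot supply this resource itself, because no exchange of messages separates clock offsets from delays \cite{LUNLYN,FREetal}.

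Wang, Liu and Morse \cite{WANLIUMOR} examined what happens to their hybrid observer when the event times of the agents differ slightly. They found that convergence survives only for exponentially stable plants, and attributed this to a lack of robustness common to estimators that operate in open loop. It is therefore natural to ask when exact DSE is possible, by any method, with unknown delays and no common clock.

We answer this question for constant offsets, nonsingular $A$ and almost every initial state. The idea is that the plant can serve as the clock if the observable subspaces of the agents are sufficiently dependent. Let $r(S)$ be the rank of the joint observability matrix of a set $S$ of agents. The dependence is measured by the {\em overlap index}
\begin{equation}
\label{index}
\cali(S):=\min_{P}\ \frac{\sum_{B\in P}r(B)-r(S)}{|P|-1},
\end{equation}
where $P$ ranges over the partitions of $S$ into at least two blocks, and $\cali(S):=\infty$ if $|S|=1$. Our results are the following.
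\begin{enumerate}[{\bf R1.}]
\item Among the agents that can reach agent $k$ there is a largest set $Z_k\ni k$ with $\cali(Z_k)\ge1$. Under small offsets, agent $k$ can reconstruct with FCT precisely the linear functions of the state that are observable from the outputs of $Z_k$. It can reconstruct the whole state asymptotically if and only if these outputs form a detectable pair with $A$ (Proposition \ref{pro1}).
\item Let the network be strongly connected and jointly observable, and let the real eigenvalues of $A$ be semisimple. If the index of the network is at least two, FCT omniscience holds for every clock mismatch below $\pi/\bar\omega$, where $\bar\omega$ is the highest undamped frequency of $A$. It holds for {\em every} mismatch if $A$ has no undamped modes. For cyclic $A$, index one is enough (Proposition \ref{pro2}).
\item The constants $2$ and $\pi/\bar\omega$ are optimal. There are networks with diagonal $A$ and index arbitrarily close to two for which no observer has a tolerance independent of the initial state. Below two, the ranks $r(S)$ do not decide whether large offsets can be tolerated (Section \ref{sec6}).
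\end{enumerate}
None of these results requires a stable plant. They are related to earlier work as follows.
\begin{enumerate}[{\bf C1.}]
\item An offset between one sensor and one controller is studied in \cite{OKAetal}, where it is shown that its effect can be cancelled if the plant has two distinct poles. Identifiability of a sensor delay in inertial navigation is analyzed in \cite{KELetal}. In a network the phenomenon is collective: the agents may be able to synchronize although no two of them observe a common function of the state.
\item The expression \eqref{index} is the linear case of the multivariate mutual information that arises in secret key agreement \cite{CSINAR,CHAetal}. The rank formula behind {\bf R1} is Lov\'asz's theorem on generic hyperplane sections of subspace arrangements \cite{LOV}, see also \cite{RAZWIG}. The impossibility proofs use the shifting argument of \cite{LUNLYN}. What is new in {\bf R1} is the resulting solvability condition for observers.
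\item The step from {\bf R1} to {\bf R2} resembles the step from local to global rigidity of frameworks, and we borrow from \cite{CON} the idea of differentiating the map that sends one solution to another. Lov\'asz's formula only gives local uniqueness. The global result rests on Lemmas \ref{lem3} and \ref{lem4}, which are the main technical contribution of the paper.
\end{enumerate}

Section \ref{sec2} states the problem and Section \ref{sec3} develops the properties of the index. The observer and the two main propositions are in Section \ref{sec4}. Section \ref{sec5} treats extensions, including singular $A$, and Section \ref{sec6} gives examples. Lemma \ref{lem3} is proved in the Appendix.

\section{Problem Formulation and PEBO in Local Time}
\label{sec2}

\subsection{The DSE problem without a common clock}

The plant is
\begin{equation}
\label{sys}
\dot x=Ax,\qquad y_i=C_ix,\qquad i\in\bar N:=\{1,\dots,N\},\quad N\ge 2,
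\end{equation}
with $x(t)=e^{At}x_0\in\rea^n$ for $t\in\rea$. For $S\subset\bar N$ we write $C_S:=\col(C_i)_{i\in S}$, and $C:=C_{\bar N}$. The agents know $A$, $C_1,\dots,C_N$ and the directed communication graph $\calg$. The set $\calr_k$ consists of $k$ and the agents with a directed path to $k$.

Agent $i$ starts at an unknown instant $t_i$, and its clock shows the {\em local time} $\tau=t-t_i\ge0$.\footnote{The clocks run at the same rate. Unlike offsets, relative rates can be identified from message exchanges \cite{FREetal}.} The arc from $j$ to $i$ has an unknown constant delay $d_{ij}>0$. Signals that reach an agent before it starts are lost. A {\em scenario} is a triple $(x_0,\bft,d)$ with $\bft=(t_1,\dots,t_N)$, and its {\em mismatch} is
$$
\osc(\bft):=\max_it_i-\min_it_i .
$$

A {\em distributed observer} assigns to each agent a deterministic causal rule, written in local time, that produces its outgoing signals and its estimate from its measurement and its incoming signals. We put no restriction on linearity, regularity, memory or bandwidth. Since the delays are positive, each scenario determines a unique execution by the method of steps.

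Given a matrix $L$, agent $k$ {\em reconstructs $Lx$ with FCT} in a scenario if its estimate at time $t$ equals $Lx(t)$ for all sufficiently large $t$. We consider two objectives.
\begin{enumerate}[{\bf O1.}]
\item (Small mismatch) For almost every $x_0$ there is $h>0$ such that agent $k$ reconstructs $Lx$ with FCT in all scenarios $(x_0,\bft,d)$ with $\osc(\bft)<h$.
\item (Arbitrary mismatch) For almost every $x_0$, every agent reconstructs $x$ with FCT in all scenarios $(x_0,\bft,d)$.
\end{enumerate}
``Almost every'' refers to Lebesgue measure. The exceptional set cannot be avoided, see {\bf D1} in Section \ref{sec5}. Except in Subsection \ref{subsec52} we make the following assumption.

\begin{assumption}\em
\label{ass1}
The matrix $A$ is nonsingular.
\end{assumption}

\subsection{The PEBO approach in local time}

Let $T_i$ be a full row rank matrix with the same row space as the observability matrix of $(C_i,A)$. Then
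$$
T_iA=A_iT_i,\qquad C_i=\bar C_iT_i,
$$
with $(\bar C_i,A_i)$ observable. We put $T_S:=\col(T_i)_{i\in S}$, so that $r(S)=\rank T_S$. As in \cite{ONB}, the measurement of agent $i$ satisfies a linear regression equation, now in local time:
\begin{equation}
\label{lre}
y_i=\Psi_i(\tau)\theta_i,\qquad \Psi_i(\tau):=\bar C_ie^{A_i\tau},\qquad \theta_i:=T_ie^{At_i}x_0 .
\end{equation}
Fix any $\tau_c>0$. The observability Gramian is positive definite, so
\begin{equation}
\label{local}
\dot Y_i=\Psi_i^\top y_i,\qquad \dot\Omega_i=\Psi_i^\top\Psi_i,\qquad Y_i(0)=0,\quad\Omega_i(0)=0
\end{equation}
yields $\theta_i=\Omega_i(\tau_c)^{-1}Y_i(\tau_c)$. The difficulty is that the parameters $\theta_i$ refer to different, unknown instants. The next lemma, an instance of the shifting argument of \cite{LUNLYN}, shows that communication does not remove it.

\begin{lemma}\em
\label{lem1}
Suppose two scenarios have the same $\theta_i$ for all $i\in\calr_k$, and the same value of $d_{ij}+t_j-t_i$ on every arc. Then, for every distributed observer, the estimate of agent $k$ is the same function of its local time in both.
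\end{lemma}

\begin{proof}
A signal sent by $j$ at its local time $\tau$ reaches $i$ at local time $\tau+d_{ij}+t_j-t_i$, and no arc enters $\calr_k$ from outside. Together with \eqref{lre}, this shows that the equations of the agents in $\calr_k$, written in local times, coincide in the two scenarios. Their solution is unique.
\end{proof}

\section{The Overlap Index and the Zones of a Network}
\label{sec3}

We need the material of this section for an arbitrary finite family $(T_i)_{i\in S}$ of linear maps on a finite-dimensional space $X$ over $\fie=\rea$ or $\com$. As before, $T_B$ denotes the stacked map, $r(B)$ its rank and $\cali$ the index \eqref{index}. For a partition $P$ of $S$ let
$$
q(P):=\sum_{B\in P}r(B)-r(S)\ge0 .
$$
For $w\in X$ define
\begin{equation}
\label{flex}
F(w):=\{\sigma\in\fie^S:\ \text{there is $\xi\in X$ with } T_i\xi=\sigma_iT_iw\text{ for all }i\in S\}.
\end{equation}
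This subspace contains the vector of ones $\one$. For the plant \eqref{sys}, $F(Ax)$ consists of the infinitesimal clock shifts whose effect can be reproduced by a change $\xi$ of the state. Let $P(w)$ be the partition in which $i$ and $j$ share a block if $\sigma_i=\sigma_j$ for all $\sigma\in F(w)$. We say that $F(w)$ {\em separates} the family if all blocks are singletons.

Let $E:=\bigoplus_i\im T_i$ and $V:=\im T_S\subset E$, and let $\sigma\cdot v$ denote multiplication of the $i$-th component of $v\in E$ by $\sigma_i$. Then $F(w)$ is the kernel of $\sigma\mapsto\sigma\cdot T_Sw\bmod V$, and hence
\begin{equation}
\label{dim}
\dim\big(V+\fie^S\cdot T_Sw\big)=r(S)+|S|-\dim F(w).
\end{equation}
We call $w$ {\em generic} if it minimizes $\dim F(w)$ for the given family and for each of the finitely many families obtained by deleting and stacking members. The other vectors form a proper algebraic subset of $X$.

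The next lemma is a form of Lov\'asz's theorem \cite{LOV,RAZWIG}. We include a short proof.

\begin{lemma}\em
\label{lem2}
Let $w$ be generic.
\begin{enumerate}[(i)]
\item $\dim F(w)=|P(w)|-q(P(w))$.
\item If $|S|\ge2$ and $F(w)$ separates the family, then $\sum_ir(\{i\})-r(S)\le|S|-2$.
\item Every block of $P(w)$ has index at least one, and every subset of $S$ with index at least one lies in a block. In particular, $F(w)=\fie\one$ if and only if $\cali(S)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Stacking the members of each block of $P(w)$ does not change $F(w)$. We may therefore assume that $F(w)$ separates the family. By \eqref{dim} it is then enough to show that $W:=V+\fie^S\cdot T_Sw$ equals $E$.

Take $\sigma\in F(w)$ and $u\in X$. Since $\dim F$ is constant near $w$, there is a smooth curve $\sigma(\rho)\in F(w+\rho u)$ with $\sigma(0)=\sigma$. Differentiating $\sigma(\rho)\cdot T_S(w+\rho u)\in V$ at $\rho=0$ gives $\sigma\cdot T_Su\in W$. Thus $W$ is invariant under multiplication by $F(w)$, and hence by the algebra that $F(w)$ generates. This algebra contains $\one$ and separates the indices, so it is $\fie^S$. Consequently $W$ contains the span of $\fie^S\cdot V$, which is $E$.

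(ii) In this case $\dim F(w)\ge2$, and (i) applies.

(iii) Applying \eqref{dim} to a stacked family gives $\dim F(w)\ge|P|-q(P)$ for every partition $P$. Let $P$ be obtained from $P(w)$ by splitting one block $B$ into $B_1,\dots,B_p$. Comparison with (i) gives $\sum_jr(B_j)-r(B)\ge p-1$, so $\cali(B)\ge1$.

Conversely, let $\cali(S')\ge1$. By (i), the space \eqref{flex} of the subfamily indexed by $S'$ has dimension at most one. It contains the restriction to $S'$ of every $\sigma\in F(w)$, so these restrictions are constant.
\end{proof}

By (iii), the maximal subsets of $S$ with index at least one form a partition of $S$. We call them the {\em zones} of $S$.

\begin{definition}\em
For the plant \eqref{sys}, $Z_k$ is the zone of $\calr_k$ that contains $k$.
\end{definition}

With probability one, the zones are found by computing the kernel $F(w)$ at a random $w$. An inequality $\cali(S)\ge c$ can also be tested in deterministic polynomial time \cite[Theorem 1.6]{RAZWIG}.

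\section{Design of the Distributed FCT Observer}
\label{sec4}

\subsection{The observer}
\label{subsec41}

Each agent $i$ computes $\theta_i$ from \eqref{local} and keeps broadcasting all labeled parameters $(j,\theta_j)$ that it has computed or received. Once agent $k$ holds $\theta_i$ for all $i\in Z_k$, it selects a solution $(\hat s,\hat\eta)\in\rea^{Z_k}\times\rea^n$ of
\begin{equation}
\label{align}
\text{minimize }\osc(s)\quad\text{subject to}\quad s_k=0,\quad T_i\eta=e^{-A_is_i}\theta_i\quad(i\in Z_k).
\end{equation}
From then on it generates, in its own local time,
\begin{equation}
\label{hatx}
\hat x_k=e^{A\tau}\hat\eta .
\end{equation}
The pair $s_i=t_i-t_k$, $\eta=x(t_k)$ is feasible. The set of feasible $s$ is closed and $\osc$ is a norm on $\{s_k=0\}$, so the minimum is attained.

The behavior of the observer is determined by the sets of {\em compatible shifts}
$$
\cals_Z(x):=\{s\in\rea^Z:\ \col(T_ie^{As_i}x)_{i\in Z}\in\im T_Z\},
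$$
which are invariant under addition of constant vectors. Define
\begin{equation}
\label{margin}
h_Z(x):=\tfrac12\inf\{\osc(s):\ s\in\cals_Z(x),\ s\notin\rea\one\},\qquad\inf\emptyset:=\infty .
\end{equation}

\subsection{Small mismatch: the threshold one}

\begin{proposition}\em
\label{pro1}
Consider the system \eqref{sys} under Assumption \ref{ass1}, with any directed graph $\calg$. Fix an agent $k$ and let $Z=Z_k$.
\begin{enumerate}[(i)]
\item For all $x_0$ outside a proper algebraic set, $h_Z(x_0)>0$. Whenever $\osc(\bft)<h_Z(x_0)$, the observer \eqref{local}, \eqref{align}, \eqref{hatx} ensures
$$
T_Z\hat x_k=T_Zx(t),\qquad\forall t>\max_it_i+\tau_c+(N-1)\max_{i,j}d_{ij}.
$$
\item If a row vector $\ell$ is not in the row space $\row T_Z$, no distributed observer achieves {\bf O1} for $\ell x$. This remains true if {\bf O1} is required only for delays within $h$ of known nominal values $d^0_{ij}>0$.
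\item Objective {\bf O1} is achievable for the full state if and only if $(C_Z,A)$ is observable. With asymptotic convergence in place of FCT, it is achievable if and only if $(C_Z,A)$ is detectable.
\end{enumerate}
In particular, if $\calg$ is strongly connected and $(C,A)$ is observable, then {\bf O1} is achievable for the full state at every agent if and only if $\cali(\bar N)\ge1$.
\end{proposition}

\begin{proof}
(i) Since $A$ is nonsingular, $Ax_0$ is generic for $(T_i)_{i\in Z}$ when $x_0$ is outside a proper algebraic set. Consider the map
$$
s\mapsto\col(T_ie^{As_i}x_0)_{i\in Z}\bmod\im T_Z .
$$
The kernel of its derivative at $s=0$ is $F(Ax_0)$, which is $\rea\one$ by Lemma \ref{lem2}. Hence $s=0$ is an isolated zero of the map on $\{s_k=0\}$, that is, $h_Z(x_0)>0$.

By the stated time, agent $k$ holds all the parameters it needs. Put $\delta_i:=t_i-\hat s_i$ for $i\in Z$. The constraints of \eqref{align} read
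\begin{equation}
\label{delta}
T_i\hat\eta=T_ie^{A\delta_i}x_0\quad(i\in Z),\qquad\delta_k=t_k,
\end{equation}
so $\delta\in\cals_Z(x_0)$. Minimality gives $\osc(\hat s)\le\osc(\bft)$, and therefore $\osc(\delta)<2h_Z(x_0)$. It follows that $\delta=t_k\one$ and $T_Z\hat\eta=T_Zx(t_k)$. The claim follows because $\ker T_Z$ is $A$-invariant.

(ii) We construct curves of initial states that agent $k$ cannot tell apart. Fix $x_*$ such that $w:=Ax_*$ is generic for $(T_i)_{i\in\calr_k}$ and for the enlarged family used below. We first show that there are $\sigma$ and $\xi$ with
\begin{equation}
\label{witness}
T_i\xi=\sigma_iT_iw\quad(i\in\calr_k),\qquad\ell\xi\ne\sigma_k\ell w .
\end{equation}
If $\ell\notin\row T_{\calr_k}$, take $\sigma=0$ and a suitable $\xi\in\ker T_{\calr_k}$. Otherwise, let $P$ be the partition of $\calr_k$ into zones. For the family $(T_B)_{B\in P}$, the space $F(w)$ is separating and has dimension $|P|-q(P)$. Enlarge this family by replacing $T_Z$ with $\col(T_Z,\ell)$, which increases $q(P)$ by one. If \eqref{witness} had no solution, the enlargement would leave $F(w)$ unchanged, contradicting Lemma \ref{lem2}(i).

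The solution space of the linear equations $T_i\xi=\sigma_iT_iAx$, $i\in\calr_k$, has constant dimension for $x$ near $x_*$. The solution \eqref{witness} thus extends analytically in $x$. Subtracting from it $\sigma_k(x)$ times the solution $(\one,Ax)$ and normalizing, we obtain analytic functions near $x_*$ with
$$
T_i\xi(x)=\sigma_i(x)A_iT_ix\quad(i\in\calr_k),\qquad\sigma_k(x)=0,\qquad\ell\xi(x)=1 .
$$
Let $\rho\mapsto x^\rho$ be an integral curve of $\xi$. Put $s_i(\rho):=\int_0^\rho\sigma_i(x^{u})du$ for $i\in\calr_k$, and $s_i:=0$ for the other agents. Since $\frac{d}{d\rho}T_ix^\rho=\sigma_i(x^\rho)A_iT_ix^\rho$, we have
\begin{equation}
\label{curve}
T_ix^{\rho}=T_ie^{A(s_i(\rho)-s_i(\rho'))}x^{\rho'}\quad(i\in\calr_k),\qquad\ell(x^\rho-x^{\rho'})=\rho-\rho'.
\end{equation}

Suppose that an observer achieves {\bf O1}. By Fubini's theorem in a flow box of $\xi$, there is a compact piece of an integral curve on which almost every point admits some $h>0$. These points are uncountably many, so a single $h>0$ serves infinitely many of them. Among the latter there are distinct $\rho,\rho'$ that are arbitrarily close. Consider the scenarios
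$$
(x^\rho,0,d^0)\quad\text{and}\quad(x^{\rho'},\bft,d),\qquad\bft:=s(\rho)-s(\rho'),\quad d_{ij}:=d^0_{ij}+t_i-t_j .
$$
For $\rho'$ close enough to $\rho$ we have $\osc(\bft)<h$, $d_{ij}>0$ and $|d_{ij}-d^0_{ij}|<h$, so the observer succeeds in both. By \eqref{curve}, Lemma \ref{lem1} and $t_k=0$, agent $k$ produces the same estimate at each time $t$ in the two scenarios. Hence $\ell e^{At}(x^\rho-x^{\rho'})$ vanishes for large $t$ and, by analyticity, at $t=0$. This contradicts \eqref{curve}.

(iii) The first statement follows from (i) and (ii). Let $X^-$ be the stable subspace of $A$ and $\Pi^+$ the spectral projection with kernel $X^-$. Detectability of $(C_Z,A)$ means $\ker T_Z\subset X^-$. If it holds, (i) gives $\Pi^+\hat x_k=\Pi^+x(t)$ for large $t$, and $x(t)-\Pi^+x(t)\to0$. If it fails, there is $\ell$ that vanishes on $X^-$ but not on $\ker T_Z$. Applied to an asymptotic observer, the construction in (ii) gives $e^{At}(x^\rho-x^{\rho'})\to0$. Then $x^\rho-x^{\rho'}\in X^-$, which again contradicts \eqref{curve}.

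For the last assertion, note that $\calr_k=\bar N$ for all $k$. If $\cali(\bar N)\ge1$, then $Z_k=\bar N$. Otherwise there are two distinct zones $Z,Z'$, and it suffices to show that they cannot both have rank $n$. If they did, then for generic $w\neq0$ the equations in \eqref{flex} would give $\sigma_iw=\xi=\sigma_jw$ for $i\in Z$, $j\in Z'$. Thus $Z$ and $Z'$ would lie in one block of $P(w)$, a contradiction.
\end{proof}

The loss of the common clock therefore replaces $\calr_k$ by $Z_k$ in the classical solvability condition. The measurements of the agents in $\calr_k\setminus Z_k$ do not enlarge the set of linear functions that agent $k$ can reconstruct with FCT.

\subsection{Large mismatch: the threshold two}

The tolerance $h_Z(x_0)$ depends on the unknown state, and it can be arbitrarily small on open sets of states. We now show that a second unit of overlap removes this dependence. In this subsection $(C,A)$ is observable and $\cals:=\cals_{\bar N}$. Let
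$$
\calh:=\bigcap_{x\in\rea^n}\cals(x)=\{s\in\rea^N:\ \text{there is $M\in\rea^{n\times n}$ with }T_iM=T_ie^{As_i}\text{ for all }i\}.
$$
This is the group of all $s$ for which $\diag(e^{A_is_i})$ preserves $\im T_{\bar N}$. Let $\bar\omega$ be the largest modulus of a purely imaginary eigenvalue of $A$, with $\pi/\bar\omega:=\infty$ if there is none. Recall that $A$ is {\em cyclic} if each eigenvalue has geometric multiplicity one.

\begin{assumption}\em
\label{ass2}
The pair $(C,A)$ is observable and one of the following holds:
\begin{enumerate}[(a)]
\item the real eigenvalues of $A$ are semisimple and $\cali(\bar N)\ge2$;
\item $A$ is cyclic and $\cali(\bar N)\ge1$.
\end{enumerate}
\end{assumption}

\begin{proposition}\em
\label{pro2}
Let Assumptions \ref{ass1} and \ref{ass2} hold and let $\calg$ be strongly connected.
\begin{enumerate}[(i)]
\item For almost every $x_0$, $\cals(x_0)=\calh$.
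\item For these $x_0$, the observer of Subsection \ref{subsec41} achieves FCT omniscience for all delays and all $\bft$ with $\osc(\bft)<\pi/\bar\omega$. In particular, it achieves {\bf O2} if $A$ has no imaginary eigenvalues.
\item Some distributed observer achieves {\bf O2} if and only if
\begin{equation}
\label{noperiod}
e^{As_1}=\dots=e^{As_N},\qquad\forall s\in\calh ,
\end{equation}
and in that case the observer of Subsection \ref{subsec41} does.
\end{enumerate}
\end{proposition}

The proof needs two lemmas. The first concerns a single real eigenspace and is proved in the Appendix.

\begin{lemma}\em
\label{lem3}
Let $(T_i)_{i\in S}$ be linear maps on a real space $X$. Let $z$ be an analytic map from an open ball of $X$ to $(0,\infty)^S$ such that $z(v)\in F(v)$ for all $v$. Let $P$ be the partition in which $i$ and $j$ share a block if and only if $z_i/z_j$ is constant. Then $q(P)\le|P|-1$.
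\end{lemma}

The second says that a compatible shift cannot vary with the state.

\begin{lemma}\em
\label{lem4}
Let Assumptions \ref{ass1} and \ref{ass2} hold. Let $\calu\subset\rea^n$ be an open ball and $s:\calu\to\rea^N$ an analytic map with $s_1=0$ and $s(x)\in\cals(x)$ for all $x$. Then $s$ is constant.
\end{lemma}

\begin{proof}
Since $T_{\bar N}$ is injective, there is a unique analytic map $\phi:\calu\to\rea^n$ with
\begin{equation}
\label{phi}
T_i\phi(x)=T_ie^{As_i(x)}x,\qquad i\in\bar N.
\end{equation}

{\em Case} (b). Join $i$ and $j$ if $A_i$ and $A_j$ have a common eigenvalue. The resulting graph is connected. Otherwise $\bar N$ would split into two sets whose row spaces have disjoint spectra, giving a partition with $q=0$. If $\lambda$ is a common eigenvalue of $A_i$ and $A_j$, both complexified row spaces contain the left eigenvector $\ell$ of $A$ for $\lambda$, which is unique up to scale. By \eqref{phi}, $e^{\lambda s_i(x)}\ell x=e^{\lambda s_j(x)}\ell x$. Since $\lambda\neq0$, the continuous function $s_i-s_j$ is constant. Connectedness gives the claim.

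{\em Case} (a). Differentiating \eqref{phi} in a direction $u$, which may be complex, gives
\begin{equation}
\label{dphi}
T_iD\phi(x)u=T_ie^{As_i(x)}u+(Ds_i(x)u)\,T_iA\phi(x).
\end{equation}
The right-hand side equals $e^{A_is_i(x)}T_i[u+(Ds_i(x)u)Ax]$. Suppose that $Ax$ is generic and $D\phi(x)u=0$ for a real $u$. Then $Ds(x)u\in F(Ax)=\rea\one$. As $s_1=0$, we get $Ds(x)u=0$ and hence $u=0$. So $\phi$ is a local diffeomorphism on a dense open subset of $\calu$.

Let $X_\lambda\subset\com^n$ be the generalized eigenspaces of $A$ and $\Pi_\lambda$ the spectral projections. The $\Pi_\lambda$ are polynomials in $A$, so they preserve each $\ker T_B$. Therefore, for every partition $P$ of $\bar N$,
$$
q(P)=\sum_\lambda q_\lambda(P),\qquad q_\lambda(P)=q_{\bar\lambda}(P)\ge0,
$$
where $q_\lambda$ refers to the restrictions of the $T_i$ to $X_\lambda$.

Assume that $s$ is not constant, and pick an eigenvalue $\mu$ such that $Ds(x)|_{X_\mu}$ is not identically zero. Let $P$ be the partition in which $i$ and $j$ share a block if $D(s_i-s_j)(x)|_{X_\mu}=0$ for all $x\in\calu$. It has $p\ge2$ blocks. By analyticity there is a dense open set $\calu'\subset\calu$ on which $\phi$ is a local diffeomorphism and $D(s_i-s_j)(x)|_{X_\mu}\ne0$ whenever $i,j$ are in different blocks. We bound $q(P)$ in two steps.

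{\em Step 1: the eigenvalues other than $\mu$.} Let $\Pi:=I-\Pi_\mu$, $X':=\im\Pi$, $x\in\calu'$ and $u\in X_\mu$. Equation \eqref{dphi} says that a certain vector lies in $\ker T_i$. Applying $\Pi$ to this vector and using $\Pi e^{As_i}u=0$, we obtain
$$
T_i\,\Pi D\phi(x)u=(Ds_i(x)u)\,T_i\,\Pi A\phi(x).
$$
The vectors $Ds(x)u$, $u\in X_\mu$, are constant on the blocks of $P$ and distinguish any two blocks. Hence $F(w)$ separates the family $(T_B|_{X'})_{B\in P}$ at $w=\Pi A\phi(x)$. The set $\phi(\calu')$ is open in $\rea^n$, so it lies in no proper algebraic subset of $\com^n$. Since $\Pi A$ maps $\com^n$ onto $X'$, we can choose $x$ so that $w$ is generic. Lemma \ref{lem2}(ii) gives
\begin{equation}
\label{rest}
\sum_{\lambda\ne\mu}q_\lambda(P)\le p-2 .
\end{equation}

{\em Step 2: the eigenvalue $\mu$.} If $\mu$ is not real, then $q_\mu(P)=q_{\bar\mu}(P)\le p-2$ by \eqref{rest}. If $\mu$ is real, it is semisimple. Fix $x_*\in\calu'$, let $v$ range over a small ball around $\Pi_\mu x_*$ in the real eigenspace, and put
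$$
x:=\Pi x_*+v,\qquad z_i(v):=e^{\mu s_i(x)} .
$$
Projecting \eqref{phi} with $\Pi_\mu$ gives $T_i\Pi_\mu\phi(x)=z_i(v)T_iv$. Thus $z(v)\in F(v)$ for the restrictions of the $T_i$ to this eigenspace. Since $\mu\ne0$ and $x_*\in\calu'$, the ratio $z_i/z_j$ is constant exactly when $i$ and $j$ share a block of $P$. Lemma \ref{lem3} gives $q_\mu(P)\le p-1$.

In both cases $q(P)\le2p-3<2(p-1)$, which contradicts $\cali(\bar N)\ge2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro2}]
(i) The set $\Sigma:=\{(s,x):s_1=0,\ s\in\cals(x)\}$ is the zero set of an analytic map. It is therefore a countable union of analytic submanifolds \cite{BIEMIL}. By Sard's theorem, almost every $x_0$ is a regular value of the projection $(s,x)\mapsto x$ on each of them. Take such an $x_0$ and any $(s^0,x_0)\in\Sigma$. The projection has an analytic local section $x\mapsto(s(x),x)\in\Sigma$ with $s(x_0)=s^0$. By Lemma \ref{lem4}, $s(x)\equiv s^0$. The linear subspace $\{x:s^0\in\cals(x)\}$ thus contains a ball, so $s^0\in\calh$.

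(ii) Here $Z_k=\bar N$ for all $k$. By (i) and Proposition \ref{pro1}(i), it suffices to show that every $s\in\calh$ with $\osc(s)<2\pi/\bar\omega$ is constant. Let $M$ be the matrix associated with $s$, and let $P$ be the partition into the level sets of $s$, with values $s_B$. Write the complexified row space of $T_B$ as $\bigoplus_\lambda L_{B,\lambda}$, according to the generalized left eigenspaces of $A$. On $L_{B,\lambda}$, right multiplication by $M$ agrees with right multiplication by $e^{As_B}$, whose only eigenvalue there is $e^{\lambda s_B}$.

For fixed $\lambda\neq0$, the numbers $e^{\lambda s_B}$, $B\in P$, are distinct because $\osc(s)<2\pi/\bar\omega$. The spaces $L_{B,\lambda}$, $B\in P$, are therefore independent for each $\lambda$. This gives $q(P)=0$. Since $\cali(\bar N)>0$, the partition has a single block.

(iii) Assume \eqref{noperiod} and $\cals(x_0)=\calh$. The vector $\delta$ in \eqref{delta} lies in $\calh$, so $e^{A\delta_i}=e^{At_k}$ for all $i$. Hence $\hat\eta=x(t_k)$, whatever the mismatch.

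Conversely, suppose that an observer achieves {\bf O2}, and take $s\in\calh$ with its matrix $M$. By observability $M$ is invertible. Hence, for almost every $x_0$, the observer succeeds from both $x_0$ and $Mx_0$. Choose $d_{ij}>\osc(s)$ and put $d'_{ij}:=d_{ij}+s_i-s_j$. Lemma \ref{lem1} applies to the scenarios $(Mx_0,0,d)$ and $(x_0,s,d')$. It gives $e^{A\tau}Mx_0=e^{A(\tau+s_k)}x_0$ for every $k$ and all large $\tau$. Therefore $e^{As_k}=M$ for every $k$.
\end{proof}

Since {\bf O2} implies {\bf O1}, the two propositions settle {\bf O2} for nonsingular cyclic $A$, which includes the case of distinct nonzero eigenvalues. In a strongly connected, jointly observable network, {\bf O2} is then achievable if and only if $\cali(\bar N)\ge1$ and \eqref{noperiod} holds.

\section{Discussion and Extensions}
\label{sec5}

\subsection{Discussion}

\begin{enumerate}[{\bf D1.}]
\item For the full state, ``almost every'' cannot be replaced by ``every'' in {\bf O1} unless $(C_k,A)$ is observable. Take $0\ne x_0\in\ker T_k$ and $x^\rho:=e^{A\rho}x_0$. The first identity in \eqref{curve} holds with $s_k=0$ and $s_i(\rho)=\rho$ for $i\ne k$, and the argument that follows it applies to this curve.

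\item Proposition \ref{pro1} also covers arbitrary offsets when the delays are known approximately. A time stamp reveals $d_{ij}+t_j-t_i$ to agent $i$. If each delay is known up to $\varepsilon$ and these numbers are forwarded, agent $k$ obtains estimates $\hat t_i$ of $t_i-t_k$, $i\in\calr_k$, with error at most $(N-1)\varepsilon$. Replacing $\theta_i$ by $e^{-A_i\hat t_i}\theta_i$ reduces the mismatch to at most $2(N-1)\varepsilon$. By part (ii), no smallness of $\varepsilon>0$ helps outside $\row T_{Z_k}$.

\item Problem \eqref{align} is a static problem that each agent solves once. It is nonconvex in general, and we make no claim about its complexity. If two agents observe a common left eigenvector $\ell$ with real eigenvalue $\lambda$, and $\ell x_0\neq0$, their offset is explicit: $t_i-t_j=\lambda^{-1}\ln[\ell x(t_i)/\ell x(t_j)]$.
\end{enumerate}

\subsection{Extension to singular system matrices}
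\label{subsec52}

If $A$ is singular, the vector $Ax$ need not be generic for any $x$. An exact test is still available.

\begin{proposition}\em
\label{pro3}
Let $A\ne0$ be arbitrary, $(C,A)$ observable and $\calg$ strongly connected. Objective {\bf O1} is achievable for the full state at every agent if and only if $F(Ax)=\rea\one$ for some $x$.

Suppose, in addition, that the left kernel of $A$ is spanned by its intersections with the spaces $\row T_i$. Then this condition is equivalent to $\cali(\bar N)\ge1$, with $r(S)$ replaced by $\rank(T_SA)$.
\end{proposition}

\begin{proof}
If $F(Ax)=\rea\one$ for one $x$, the same holds outside a proper algebraic set. The proof of Proposition \ref{pro1}(i) then applies with $\bar N$ in place of $Z_k$. Otherwise, choose $x_*$ that minimizes $\dim F(Ax)$ and has $Ax_*\ne0$. Take a nonconstant $\sigma\in F(Ax_*)$ and the corresponding $\xi$. For some $k$ we have $\xi\ne\sigma_kAx_*$, so \eqref{witness} holds for some $\ell$. The rest of the proof of Proposition \ref{pro1}(ii) does not use Assumption \ref{ass1}.

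For the second statement, let $T_i\xi=\sigma_iT_iAx$ for all $i$. Every $\ell\in\row T_i$ with $\ell A=0$ annihilates $\xi$, so $\xi\in\im A$ by the hypothesis. Hence $F(Ax)$ is the space \eqref{flex} of the family $(T_i|_{\im A})_{i\in\bar N}$, and Lemma \ref{lem2}(iii) applies.
\end{proof}

Without the additional hypothesis, the problem contains symbolic determinant identity testing. Given $M_1,\dots,M_p\in\rea^{p\times m}$, not all zero, consider the plant $\dot v=0$, $\dot\chi_i=M_iv$. Let agent $i\le p$ measure $\chi_i$, and let agent $p+1$ measure $v$ and $\sum_i\chi_i$. A vector $\sigma$ with $\sigma_{p+1}=0$ belongs to $F(Ax)$ if and only if $\sum_i\sigma_iM_iv=0$. The test of Proposition \ref{pro3} thus asks whether $\det[M_1v\ \cdots\ M_pv]\not\equiv0$. A deterministic polynomial-time algorithm for this question would imply circuit lower bounds \cite{KABIMP}.

\subsection{Robustness properties}

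The observer needs only that each $\theta_i$, $i\in Z_k$, eventually reaches agent $k$. As long as this happens, time-varying delays, packet losses and switching of the graph affect only the convergence time.

Suppose next that bounded measurement noise makes \eqref{local} return $\hat\theta_i=\theta_i+O(\varepsilon)$, and that a bound $\osc(\bft)\le\bar h$ is known. Assume that $Ax_0$ is generic and $\bar h<h_Z(x_0)$. In the setting of Proposition \ref{pro2}, any finite $\bar h<\pi/\bar\omega$ qualifies for almost every $x_0$. Replace \eqref{align} by the minimization of
$$
\big|\col(e^{-A_is_i}\hat\theta_i)_{i\in Z}-T_Z\eta\big|\quad\text{subject to}\quad s_k=0,\quad\osc(s)\le\bar h .
$$
Consider the map $\delta\mapsto\col(T_ie^{A\delta_i}x(t_k))\bmod\im T_Z$ on the compact set $\{\delta_k=0,\ \osc(\delta)\le2\bar h\}$. It vanishes only at zero and has an injective derivative there, so its norm is at least $c|\delta|$ for some $c>0$. The true offsets have cost $O(\varepsilon)$, and hence so does the minimizer. It follows that $\hat s_i=t_i-t_k+O(\varepsilon)$ and $T_Z\hat\eta=T_Zx(t_k)+O(\varepsilon)$, with constants that depend on the state. This bound concerns the parameter; the error is then propagated by $e^{A\tau}$ in \eqref{hatx}.

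\subsection{Further extensions}

\begin{enumerate}[{\bf E1.}]
\item If a nonsingular $A$ has defective real eigenvalues, Assumption \ref{ass2}(a) can be replaced as follows. Let $L^0_i$ be the largest $A$-invariant subspace of $\row T_i$ on which the real eigenvalues are semisimple. These subspaces define an observable quotient plant, and we require that its index be at least two. The original index is no smaller, because $q(P)$ is the dimension of the space of linear relations among the row spaces of the blocks. By Proposition \ref{pro2}(i) for the quotient, a map $s$ as in Lemma \ref{lem4} takes values almost everywhere in the group $\calh$ of the quotient. By the proof of (ii), this group is discrete modulo constants, so $s$ is constant. Proposition \ref{pro2} then follows for the original plant.

\item For non-cyclic $A$ and $1\le\cali(\bar N)<2$ we do not characterize {\bf O2}. The next section shows that no characterization in terms of the ranks $r(S)$ exists.
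\end{enumerate}

\section{Examples}
\label{sec6}

\subsection{Sharpness of the threshold two}

Let $\calg$ be strongly connected, $N\ge4$, and
\begin{equation}
\label{example}
A=\diag(1,1,\lambda,\lambda),\qquad C_i=\begin{bmatrix}1&i&1&i\end{bmatrix},\qquad\lambda\in\{-1,2\}.
\end{equation}
With the polynomials $a(u):=x_1+ux_2$ and $b(u):=x_3+ux_4$, we can take $T_ix=\col(a(i),b(i))$. Thus $r(\{i\})=2$, and $r(S)=4$ for $|S|\ge2$. No two agents observe a common nonzero linear function of the state. The partition into singletons has $q=2N-4$, and every other partition has $q(P)\ge2(|P|-1)$. Hence, for both values of $\lambda$,
$$
\cali(\bar N)=2-\frac{2}{N-1},
$$
and all agents achieve {\bf O1} for the full state.

\begin{proposition}\em
\label{pro4}
For \eqref{example} with $\lambda=2$, the observer of Subsection \ref{subsec41} achieves {\bf O2}. For $\lambda=-1$ and any fixed $h>0$, no distributed observer achieves FCT omniscience for almost every $x_0$ in all scenarios with mismatch below $h$.
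\end{proposition}

\begin{proof}
Let $\lambda=2$ and $s\in\cals(x)$. There are polynomials $\tilde a,\tilde b$ of degree at most one with $\tilde a(i)=e^{s_i}a(i)$ and $\tilde b(i)=e^{2s_i}b(i)$. The polynomial $\tilde a^2b-\tilde ba^2$ has degree at most three and $N\ge4$ roots, so it is zero. For almost every $x$, the polynomial $a$ has degree one, is coprime to $b$ and has no root in $\bar N$. Then $a$ divides $\tilde a$ and $s$ is constant. Hence $h_{\bar N}(x)=\infty$.

Let $\lambda=-1$. For $x$ in the open positive orthant put $s_i:=\ln[b(i)/a(i)]$ and $x':=\col(x_3,x_4,x_1,x_2)$. Then $T_ie^{As_i}x=T_ix'$ for all $i$. The states with $0<\osc(s)<h$ form a nonempty open set, and $x\mapsto x'$ preserves measure. An observer with the stated property would therefore succeed from both $x$ and $x'$ for some $x$ in this set. As in the proof of Proposition \ref{pro2}(iii), Lemma \ref{lem1} gives $e^{As_k}x=x'$ for every $k$. This is impossible because $s$ is not constant.
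\end{proof}

\subsection{Sharpness of the bound $\pi/\bar\omega$}

Let $\dot x_1=\omega x_2$, $\dot x_2=-\omega x_1$ and $\dot x_3=x_3$, with $\omega>0$. Two agents measure $y_1=x_1$ and $y_2=x_1+x_3$. The index is $2+3-3=2$. The choice $\bft=(0,\pi/\omega)$ with initial value $x_3(0)=c$ gives the same parameters $\theta_i$ as the choice $\bft=(0,-\pi/\omega)$ with $x_3(0)=ce^{2\pi/\omega}$. By Lemma \ref{lem1}, for suitable delays and $c\ne0$, the first agent cannot reconstruct $x_3$ in both scenarios. So a mismatch equal to $\pi/\bar\omega$ cannot be tolerated.

\subsection{The example of \cite{ONB}}

The six-state, two-agent plant in \cite[Section VI]{ONB} has the semisimple double eigenvalue $-1$, and the first agent observes $\bar x_1$ and $\bar x_4$. On the corresponding eigenspace, $\bar x_3=-25\bar x_1-8\bar x_4$ and $\bar x_6=-5\bar x_1-2\bar x_4$. The component of $y_2=2\bar x_1+5\bar x_3+3\bar x_6$ along this mode is therefore $-46g$, where $g:=3\bar x_1+\bar x_4$. The ranks of the two agents are $2$ and $5$, so the index is exactly one.

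If $g(0)\ne0$, the agents recover any offset from $t_2-t_1=\ln[g(t_1)/g(t_2)]$, and the common clock can be dispensed with. The initial state simulated in \cite{ONB} has $\bar x_1(0)=1$ and $\bar x_4(0)=-3$. It happens to lie on the exceptional hyperplane $g=0$, where every offset is compatible with the data.

\appendix

In this appendix we prove Lemma \ref{lem3}. We use two classical results on matroids, see also \cite{SCH}.
\begin{itemize}
\item {\em Rado's theorem} \cite{RAD}. A finite collection of finite sets of vectors has a linearly independent transversal if the union of any $j$ of the sets has rank at least $j$.
\item {\em Weight splitting} \cite{FRA}. Suppose two matroids on the same set have a common base. Every real weight function can be written as $\alpha+\beta$ so that each common base of maximum weight maximizes $\alpha$ among the bases of the first matroid and $\beta$ among the bases of the second.
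\end{itemize}

Let $\calu$ be the ball on which $z$ is defined. Write $z_i(v)=c_i\zeta_B(v)$ for $i\in B\in P$, with constants $c_i>0$ and positive analytic functions $\zeta_B$. No ratio $\zeta_B/\zeta_{B'}$ with $B\ne B'$ is constant. Suppose, for a contradiction, that $q(P)\ge|P|$.

\medskip
{\em Step 1: a minimal overdetermined set of rows.} For each block $B$, choose among the rows of the $T_i$, $i\in B$, a basis $(\ell_e)_{e\in\cale_B}$ of $\row T_B$. Put $c_e:=c_i$ if $\ell_e$ was taken from $T_i$. Let $\cale$ be the disjoint union of the sets $\cale_B$. For $\cald\subset\cale$, let $m(\cald)$ be the number of sets $\cale_B$ that $\cald$ meets, and define
$$
V_\cald:=\{(\ell_ev)_{e\in\cald}:v\in X\}\subset\rea^\cald,\qquad\nu(\cald):=|\cald|-\dim V_\cald .
$$
We have $\nu(\cale)=q(P)\ge|P|\ge m(\cale)$. Choose a nonempty $\calc\subset\cale$, minimal under inclusion, with $\nu(\calc)\ge m(\calc)$. Then
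\begin{equation}
\label{minimal}
\nu(\cald)\le m(\cald)-1,\qquad\emptyset\ne\cald\subsetneq\calc .
\end{equation}
Put $m:=m(\calc)$. The rows within one block are independent, so $m\ge2$. Deleting an element lowers $\nu$ by at most one, so \eqref{minimal} gives $\nu(\calc)=m$.

From now on, ``block'' means one of the $m$ nonempty sets $\calc_B:=\calc\cap\cale_B$, and $\calc_U$ denotes the union of a collection $U$ of blocks. Write $V:=V_\calc=\ker R$, where $R$ has $m$ independent rows and columns $R_e$, $e\in\calc$. For $v\in\calu$ and $y:=(\ell_ev)_{e\in\calc}$, the hypothesis $z(v)\in F(v)$ gives
\begin{equation}
\label{twist}
\zeta(v)\cdot(cy)\in V .
\end{equation}
Here $cy:=(c_ey_e)_{e\in\calc}$, and $\zeta$ acts block by block. As $v$ ranges over $\calu$, the vector $y$ ranges over an open subset of $V$.

The combinations of rows of $R$ that vanish on $\calc_U$ are the linear relations among the $\ell_e$ with $e\in\calc\setminus\calc_U$. By \eqref{minimal}, every nonempty proper collection $U$ of blocks therefore satisfies
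\begin{equation}
\label{surplus}
\rank(R_e)_{e\in\calc_U}=m-\nu(\calc\setminus\calc_U)\ge|U|+1 .
\end{equation}

\medskip
{\em Step 2: a nonzero polynomial on $\rea^\calc$ that is homogeneous in the variables of each block and vanishes on $V$ depends on every variable.} Suppose that such a polynomial does not depend on $y_e$, and let $\cald:=\calc\setminus\{e\}$. It then vanishes on the image of the map
$$
\rea^{m(\cald)}\times V_\cald\to\rea^\cald,\qquad(\sigma,y)\mapsto\sigma\cdot y .
$$
Apply \eqref{dim} and Lemma \ref{lem2}(i) to the family of block projections of $V_\cald$. For generic $y$ they give a partition of $\cald$ into sets $\cald_1,\dots,\cald_p$, each a union of blocks of $\cald$, such that the derivative of this map at $(\one,y)$ has rank
$$
\sum_{j=1}^p\big(\dim V_{\cald_j}+m(\cald_j)-1\big).
$$
By \eqref{minimal}, this rank is at least $\sum_j|\cald_j|=|\cald|$. The image thus has interior points, and the polynomial is zero, a contradiction.

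\medskip
{\em Step 3: a determinant that is invariant under $c$.} In analogy with the multilinear constraints of multiview geometry \cite{HARSCH}, define
$$
f(y):=\det\Big[\sum_{e\in\calc_B}y_eR_e\Big]_{B}=\sum_J\det(R_J)\prod_{e\in J}y_e .
$$
The matrix has one column per block, and $J$ ranges over the transversals of the blocks. The transversals with $\det R_J\ne0$ are the common bases of two matroids on $\calc$: the partition matroid, whose bases are the transversals, and the column matroid of $R$. By \eqref{surplus}, $\rank R=m$ and Rado's theorem, a common base exists. Hence $f\ne0$.

The columns of the matrix sum to $Ry$, so $f$ vanishes on $V$. By Step 2, every $e\in\calc$ belongs to a common base. By \eqref{twist} and multilinearity, $\tilde f(y):=f(cy)$ vanishes on an open subset of $V$, and hence on $V$.

For each $e$, the polynomial $f\,\partial_e\tilde f-\tilde f\,\partial_ef$ is homogeneous in each block and vanishes on $V$. It does not depend on $y_e$, because $f$ and $\tilde f$ are affine in $y_e$. By Step 2 it is zero. Thus $\tilde f/f$ is constant. Comparing coefficients, we see that all common bases $J$ have the same weight $\sum_{e\in J}\ln c_e$.

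\medskip
{\em Step 4: up to block scalings, $c$ preserves $V$.} Every common base has maximum weight for both $\ln c$ and $-\ln c$. Weight splitting gives
$$
\ln c=\alpha+\beta,\qquad-\ln c=\alpha'+\beta',
$$
where every common base maximizes $\alpha$ and $\alpha'$ among the transversals, and $\beta$ and $\beta'$ among the column bases of $R$. Each element lies in a common base, so $\alpha$ and $\alpha'$ are constant on each block. The same is then true of $\gamma:=\beta+\beta'=-\alpha-\alpha'$.

Fix a common base $J$. It maximizes $\gamma$ among the column bases. Let $U$ be the collection of blocks on which $\gamma$ is largest. The columns in $J\cap\calc_U$ span those in $\calc_U$, since otherwise an exchange would increase the $\gamma$-weight of $J$. Hence $\rank(R_e)_{e\in\calc_U}=|U|$. By \eqref{surplus}, $U$ consists of all blocks, that is, $\gamma$ is constant.

It follows that $J$ both maximizes and minimizes $\beta$, so all column bases have the same $\beta$-weight. Let $\Lambda:=\diag(\exp\beta_e)_{e\in\calc}$. The maximal minors of $R\Lambda$ are proportional to those of $R$, so the two matrices have the same kernel. Therefore $\Lambda V=V$.

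\medskip
{\em Step 5: conclusion.} Put $\sigma_B(v):=\zeta_B(v)\exp\alpha_B$. Then \eqref{twist} becomes $\sigma(v)\cdot\Lambda y\in V$. This says that $\sigma(v)\in F(\Lambda y)$ for the family of the $m$ block projections of $V$. The ratios $\sigma_B/\sigma_{B'}$ are analytic and nonconstant, so the entries of $\sigma(v)$ are pairwise distinct on a dense open subset of $\calu$. Choose $v$ in this subset so that $\Lambda y$ is generic. Each block projection is onto, and Lemma \ref{lem2}(ii) gives $\nu(\calc)\le m-2$. This contradicts $\nu(\calc)=m$ and proves Lemma \ref{lem3}. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{PARMAR}
S. Park and N. C. Martins, ``Design of distributed LTI observers for state omniscience,'' {\em IEEE Trans. Automatic Control}, vol. 62, 2017.

\bibitem{MITSUN}
A. Mitra and S. Sundaram, ``Distributed observers for LTI systems,'' {\em IEEE Trans. Automatic Control}, vol. 63, 2018.

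\bibitem{WANMOR}
L. Wang and A. S. Morse, ``A distributed observer for a time-invariant linear system,'' {\em IEEE Trans. Automatic Control}, vol. 63, 2018.

\bibitem{ONB}
R. Ortega, E. Nu\~no and A. Bobtsov, ``Distributed observers for LTI systems with finite convergence time: A parameter estimation-based approach,'' arXiv preprint, May 2020.

\bibitem{PEBO}
R. Ortega, A. Bobtsov, A. Pyrkin and S. Aranovskiy, ``A parameter estimation approach to state observation of nonlinear systems,'' {\em Systems \& Control Letters}, vol. 85, 2015.

\bibitem{GEetal}
P. Ge, P. Li, B. Chen and F. Teng, ``Fixed-time convergent distributed observer design of linear systems: A kernel-based approach,'' arXiv:2110.12263, 2021.

\bibitem{LUNLYN}
J. Lundelius and N. Lynch, ``An upper and lower bound for clock synchronization,'' {\em Information and Control}, vol. 62, 1984.

\bibitem{FREetal}
N. M. Freris, S. R. Graham and P. R. Kumar, ``Fundamental limits on synchronizing clocks over networks,'' {\em IEEE Trans. Automatic Control}, vol. 56, 2011.

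\bibitem{WANLIUMOR}
L. Wang, J. Liu and A. S. Morse, ``A hybrid observer for estimating the state of a distributed linear system,'' arXiv:2208.02936, 2022.

\bibitem{OKAetal}
K. Okano, M. Wakaiki, G. Yang and J. P. Hespanha, ``Stabilization of networked control systems under clock offsets and quantization,'' {\em IEEE Trans. Automatic Control}, vol. 63, 2018.

\bibitem{KELetal}
J. Kelly, P. T. Kyaw and M. Giamou, ``Lost in time? Continuous symmetry and identifiability in aided inertial navigation with unknown measurement delays,'' arXiv:2607.03699, 2026.

\bibitem{CSINAR}
I. Csisz\'ar and P. Narayan, ``Secrecy capacities for multiple terminals,'' {\em IEEE Trans. Information Theory}, vol. 50, 2004.

\bibitem{CHAetal}
C. Chan, A. Al-Bashabsheh, J. B. Ebrahimi, T. Kaced and T. Liu, ``Multivariate mutual information inspired by secret-key agreement,'' {\em Proceedings of the IEEE}, vol. 103, 2015.

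\bibitem{LOV}
L. Lov\'asz, ``Flats in matroids and geometric graphs,'' in {\em Combinatorial Surveys}, Academic Press, 1977.

\bibitem{RAZWIG}
O. E. Raz and A. Wigderson, ``Subspace arrangements, graph rigidity and derandomization through submodular optimization,'' arXiv:1901.09423, 2019.

\bibitem{CON}
R. Connelly, ``Generic global rigidity,'' {\em Discrete \& Computational Geometry}, vol. 33, 2005.

\bibitem{BIEMIL}
E. Bierstone and P. D. Milman, ``Semianalytic and subanalytic sets,'' {\em Publications Math\'ematiques de l'IH\'ES}, vol. 67, 1988.

\bibitem{KABIMP}
V. Kabanets and R. Impagliazzo, ``Derandomizing polynomial identity tests means proving circuit lower bounds,'' {\em Computational Complexity}, vol. 13, 2004.

\bibitem{SCH}
A. Schrijver, {\em Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.

\bibitem{RAD}
R. Rado, ``A theorem on independence relations,'' {\em Quarterly Journal of Mathematics}, vol. 13, 1942.

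\bibitem{FRA}
A. Frank, ``A weighted matroid intersection algorithm,'' {\em Journal of Algorithms}, vol. 2, 1981.

\bibitem{HARSCH}
R. Hartley and F. Schaffalitzky, ``Reconstruction from projections using Grassmann tensors,'' {\em International Journal of Computer Vision}, vol. 83, 2009.

\end{thebibliography}

\end{document}
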